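\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Fairness for Estimators of Capital Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{lp{370pt}}
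\hline\\[-.4em]
\textsc{Abstract:} &
Bielecki, Cialenco, Pitera and Schmidt constructed an estimator of the expected shortfall allocation of a normally distributed portfolio, and proved that it is fair in finite samples. We give a proof of their theorem in a few lines. Each secured position is a weighted sum of differences between the future observation and the past ones, and a single conditioning on the portfolio totals gives the result. The argument uses normality only through linearity of regression, so it also yields fair estimators in elliptical models with a known generator and finite mean. We add short proofs of the asymptotic fairness of the plug-in and the empirical estimators.\\[.5em]
\textsc{Keywords:} & capital allocation, fair allocation estimator, asymptotic fairness, expected shortfall, Euler principle, linear regression, elliptical distributions.\\[.6em]
\hline
\end{tabular}}

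\section{Introduction}

A financial institution has to decide how much capital to hold and how to divide it among its positions. Coherent risk measures \cite{ADEH99}, and expected shortfall in particular, provide a standard answer to the first question. The Euler principle provides one to the second; see \cite{Kal05,Tas07}. Both answers depend on the law of the portfolio, which in practice must be inferred from data.

Estimated capital is random, and this randomness adds to the risk that the capital should cover. Pitera and Schmidt \cite{PS18} therefore call a risk estimator \emph{unbiased} when the position secured by it has zero risk. Bielecki, Cialenco, Pitera and Schmidt \cite{BCPS20} introduced the corresponding property of allocation estimators, \emph{fairness}, together with backtests based on it; for later work on such backtests see \cite{KCL24}. Their main result, \cite[Theorem~3.4]{BCPS20}, states that under normality a fair estimator is obtained by dividing the unbiased estimator of expected shortfall according to the sample regression of the constituents on their sum.

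The original proof, which is the only one we know of, has three stages. First, an expansion of the sample second moments shows that the estimated slope and intercept are unbiased conditionally on the sample mean and standard deviation of the totals \cite[Proposition~3.3]{BCPS20}. Next, the estimated coefficients are replaced by the true ones under the worst-case measure. Finally, the residual of the future observation is removed by a further independence argument.

In this paper we replace the three stages by one conditional expectation. We write each secured position as a weighted sum of differences of observations, and condition on all the totals, past and future, at once. The weights then act as constants, and the intercept cancels in every difference. No estimated regression coefficient has to be analyzed. The theorem is obtained with its original hypotheses, and the same proof gives an exact formula for the deviation from fairness in a larger class of models and estimators. We also reprove the two asymptotic results, Propositions~4.2 and~4.3, of \cite{BCPS20}. All our proofs rely only on textbook probability.

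The tools are classical. Viewing a least squares prediction as a weighted sum of the responses, and conditioning on the regressors, is standard in regression theory. Conditioning of this kind underlies the theory of concomitants \cite{Bha74}, which Gribkova and Zitikis \cite{GZ19} applied to the asymptotics of empirical allocations. For a known law, the role of linear regression in capital allocation was developed by Furman and Zitikis \cite{FZ08,FZ17}; see also \cite{LV03} for the elliptical case. Our contribution is to show that these tools give finite-sample fairness directly.

\section{Fair allocation under expected shortfall}

Let $X=(X_1,\dots,X_d)$ be an integrable vector of profits and losses, and let $S:=\sum_{i=1}^dX_i$ be its \emph{total}. Fix a level $\alpha\in(0,1)$. For an integrable random variable $Y$ with $\alpha$-quantile $q$, the \emph{worst-case density} and the \emph{expected shortfall} are
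\begin{equation}\label{eq:ES}
Z_Y:=\tfrac1\alpha\big(\1_{\{Y<q\}}+\kappa\1_{\{Y=q\}}\big),\qquad \ES(Y):=-\bE[Z_YY],
\end{equation}
where $\kappa\in[0,1]$ is chosen so that $\bE[Z_Y]=1$. If $Y$ has a continuous distribution, the term with $\kappa$ vanishes a.s.\ and $\ES(Y)=\bE[-Y\mid Y\le q]$. Note that $Z_Y$ is a bounded function of $Y$, that adding a constant to $Y$ leaves $Z_Y$ unchanged, and that $\ES(Y)$ depends only on the law of $Y$.

Let $\cD$ be the set of random variables $Z$ with $0\le Z\le1/\alpha$ and $\bE[Z]=1$. For $Z\in\cD$ the product $(Z-Z_Y)(Y-q)$ is nonnegative, as in the Neyman--Pearson lemma. Hence
\begin{equation}\label{eq:NP}
\bE[(Z-Z_Y)Y]=\bE\big[|Z-Z_Y|\,|Y-q|\big]\ge0,
\end{equation}
which gives the familiar representation
\begin{equation}\label{eq:robust}
\ES(Y)=\max_{Z\in\cD}\bE[-ZY].
\end{equation}
The \emph{fair}, or Euler, allocation of $\ES(S)$ is the vector $a$ for which every secured position $X_i+a_i$ has mean zero under the density $Z_S$, namely
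\begin{equation}\label{eq:a}
a_i:=-\bE[Z_SX_i],\qquad i=1,\dots,d.
\end{equation}

If $X$ is normal and $\Var(S)>0$, put $\beta_i:=\Cov(X_i,S)/\Var(S)$. Then $X_i-\beta_iS$ is uncorrelated with $S$, hence independent of it. Thus, for some constants $\gamma_i$,
\begin{equation}\label{eq:lin}
\bE[X_i\mid S]=\gamma_i+\beta_iS,\qquad i=1,\dots,d.
\end{equation}

\section{Fair allocation estimators}

Let $(\bP^\theta)_{\theta\in\Theta}$ be a statistical model. Under each $\bP^\theta$, the future observation $X$ and the past observations $X^1,\dots,X^n$ are i.i.d. We write $S^j:=\sum_iX_i^j$. A superscript $\theta$ marks a quantity computed under $\bP^\theta$; it is dropped in proofs once $\theta$ is fixed. An \emph{allocation estimator} is an $\bR^d$-valued Borel function $\hat A$ of $X^1,\dots,X^n$, which we take to be integrable. The following notions come from \cite[Definition~3.1]{BCPS20} and \cite[Definition~4.1]{PS18}, respectively.

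\begin{definition}
Put $Z^\theta_{S,\hat A}:=Z^\theta_{S+\sum_i\hat A_i}$. The estimator $\hat A$ is \emph{fair} if
\begin{equation}\label{eq:fair}
\bE^\theta\big[Z^\theta_{S,\hat A}(X_i+\hat A_i)\big]=0,\qquad i=1,\dots,d,\quad\theta\in\Theta.
\end{equation}
A real-valued estimator $\hat R$ is \emph{unbiased} if $\ES^\theta(S+\hat R)=0$ for all $\theta\in\Theta$.
\end{definition}

Summing \eqref{eq:fair} over $i$ shows that the components of a fair estimator add up to an unbiased one. The results of this section go in the opposite direction.

\subsection{Fair estimation under normality}

Let $n\ge2$, and let $X$ be normal with $\Var^\theta(S)>0$ under every $\bP^\theta$.\footnote{The conditions $n\ge2$ and $\Var^\theta(S)>0$ are implicit in \cite{BCPS20}. They say that $\hat\sigma_S>0$ a.s., without which $\hat B$ is undefined. The covariance matrix of $X$ may be singular.} Denote by $\hat\mu_i$ and $\hat\mu_S$ the sample means of $X_i^1,\dots,X_i^n$ and of $S^1,\dots,S^n$, and set
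\[
\hat\sigma_S^2:=\frac1n\sum_{j=1}^n(S^j-\hat\mu_S)^2,\qquad
\widehat{\Cov}_{X_i,S}:=\frac1n\sum_{j=1}^n(X_i^j-\hat\mu_i)(S^j-\hat\mu_S).
\]
The risk estimator of \cite{PS18} and the allocation estimator of \cite{BCPS20} are
\begin{equation}\label{eq:B}
\hat R:=-\hat\mu_S+b_n\hat\sigma_S,\qquad
\hat B_i:=-\hat\mu_i+b_n\frac{\widehat{\Cov}_{X_i,S}}{\hat\sigma_S},
\end{equation}
where $b_n$ is the constant that makes $\hat R$ unbiased. Since the sample covariances add up to $\hat\sigma_S^2$, we have $\sum_i\hat B_i=\hat R$.

In \cite{BCPS20} the existence of $b_n$ is quoted from \cite[Example~5.4]{PS18}. For completeness we verify it before turning to the theorem; a related continuity argument appears in \cite[Proposition~5.1]{PSS23}.

\begin{lemma}\label{lem:b}
There is exactly one $b_n\in\bR$ for which $\hat R$ is unbiased. It depends only on $n$ and $\alpha$.
\end{lemma}

\begin{proof}
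Let $\sigma$ be the scale parameter of $S$, that is, its standard deviation. The joint law of $U:=(S-\hat\mu_S)/\sigma$ and $V:=\hat\sigma_S/\sigma$ does not depend on $\theta$, and
\begin{equation}\label{eq:f}
\ES(S-\hat\mu_S+b\hat\sigma_S)=\sigma f_n(b),\qquad f_n(b):=\ES(U+bV).
\end{equation}
By \eqref{eq:robust}, $f_n$ is finite and convex, hence continuous, and $f_n(b+h)\le f_n(b)+h\ES(V)$ for $h\ge0$. As $V>0$ a.s., we have $\ES(V)<0$. So $f_n$ decreases strictly from $+\infty$ to $-\infty$ and has exactly one zero.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.4]{BCPS20}}]\label{th:main}
The allocation estimator $\hat B$ is fair.
\end{theorem}

\begin{proof}
Fix $\theta$ and $i$, and put
\[
\cG:=\sigma(S,S^1,\dots,S^n),\qquad
w_j:=\frac1n\Big(1-b_n\frac{S^j-\hat\mu_S}{\hat\sigma_S}\Big).
\]
The weights $w_j$ are $\cG$-measurable, and bounded because $|S^j-\hat\mu_S|\le\sqrt n\,\hat\sigma_S$. From $\sum_j(S^j-\hat\mu_S)=0$ we get $\sum_jw_j=1$ and $\hat B=-\sum_jw_jX^j$. Therefore
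\begin{equation}\label{eq:diff}
X_i+\hat B_i=\sum_{j=1}^nw_j(X_i-X_i^j),\qquad S+\hat R=\sum_{j=1}^nw_j(S-S^j).
\end{equation}
Independence of the observations and \eqref{eq:lin} give
\[
\bE[X_i-X_i^j\mid\cG]=\bE[X_i\mid S]-\bE[X_i^j\mid S^j]=\beta_i(S-S^j),
\]
so that $\bE[X_i+\hat B_i\mid\cG]=\beta_i(S+\hat R)$. Multiplying by the bounded $\cG$-measurable density $Z_{S,\hat B}=Z_{S+\hat R}$ and taking expectations, we obtain
\[
\bE\big[Z_{S,\hat B}(X_i+\hat B_i)\big]=-\beta_i\ES(S+\hat R)=0.\qedhere
\]
\end{proof}

\subsection{Fair estimation under linear regression}

From \eqref{eq:diff} onwards, the proof uses neither the formula for the weights nor any property of the normal law other than \eqref{eq:lin}. We now drop normality and record what it gives.

\begin{proposition}\label{pr:lin}
Suppose that, under every $\bP^\theta$, $X$ is integrable and satisfies \eqref{eq:lin} with some constants $\gamma_i^\theta,\beta_i^\theta$. Let $w_1,\dots,w_n$ be bounded Borel functions of $(S^1,\dots,S^n)$ with sum one, and put $\hat A:=-\sum_jw_jX^j$ and $\hat T:=\sum_i\hat A_i$. Then
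\begin{equation}\label{eq:deviation}
\bE^\theta\big[Z^\theta_{S,\hat A}(X_i+\hat A_i)\big]=-\beta_i^\theta\ES^\theta(S+\hat T),\qquad i=1,\dots,d,\quad\theta\in\Theta.
\end{equation}
In particular, $\hat A$ is fair if and only if $\hat T$ is unbiased.
\end{proposition}

\begin{proof}
Identities \eqref{eq:diff} hold with $(\hat A,\hat T)$ in place of $(\hat B,\hat R)$, and the lines following them give \eqref{eq:deviation}. So unbiasedness implies fairness. The converse follows by summing \eqref{eq:fair}.
\end{proof}

\begin{example}[Elliptical portfolios]
Let $X=\mu+M\xi$, where the vector $\mu$ and the matrix $M$ are unknown and $v:=M^\top(1,\dots,1)^\top\ne0$. Assume that $\xi$ is integrable, that its law is known and invariant under orthogonal maps, and that $\xi_1$ has a continuous distribution. The orthogonal map $x\mapsto2vv^\top x/|v|^2-x$ preserves $v^\top x$. Hence
\[
\bE[\xi\mid v^\top\xi]=vv^\top\xi/|v|^2,
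\]
and \eqref{eq:lin} follows, because $S=\sum_i\mu_i+v^\top\xi$. Moreover, $S$ has the law of $\sum_i\mu_i+|v|\xi_1$. For $n\ge2$, the proof of Lemma~\ref{lem:b} thus applies with the scale parameter $\sigma=|v|$. It gives a constant $b_n$, depending only on $n$, $\alpha$ and the law of $\xi_1$, for which $\hat R$ is unbiased. With this constant, $\hat B$ is fair by Proposition~\ref{pr:lin}. This covers multivariate Student portfolios with a known number $\nu>1$ of degrees of freedom, including those with infinite variance.
\end{example}

\section{Asymptotic fairness}

The remaining results of \cite{BCPS20} concern estimators that satisfy \eqref{eq:fair} in the limit. This section is not needed for Theorem~\ref{th:main}.

\begin{definition}[{\cite[Definition~4.1]{BCPS20}}]
Estimators $\hat A^n$, based on samples of size $n$, are \emph{asymptotically fair} if $\bE^\theta\big[Z^\theta_{S,\hat A^n}(X_i+\hat A_i^n)\big]\to0$ as $n\to\infty$, for every $i$ and $\theta$.
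\end{definition}

\subsection{The plug-in estimator under normality}

Let $X$ be normal with $\Var^\theta(S)>0$ under every $\bP^\theta$. Let $c:=\phi(\Phi^{-1}(\alpha))/\alpha$ be the expected shortfall of the standard normal law, whose density and distribution function are $\phi$ and $\Phi$. The plug-in estimator $\hat C^n$ is obtained from $\hat B$ by replacing $b_n$ with $c$. Formula \eqref{eq:deviation} gives the following quantitative form of \cite[Proposition~4.2]{BCPS20}.

\begin{proposition}
For $n\ge2$, with $f_n$ as in \eqref{eq:f},
\[
\bE^\theta\big[Z^\theta_{S,\hat C^n}(X_i+\hat C_i^n)\big]=-\frac{\Cov^\theta(X_i,S)}{\sqrt{\Var^\theta(S)}}\,f_n(c),
\qquad 0<f_n(c)\le\frac{1+\sqrt2\,c}{\alpha\sqrt n}.
\]
Consequently, the estimators $\hat C^n$ are asymptotically fair, and none of them is fair.
\end{proposition}

\begin{proof}
The identity follows from \eqref{eq:deviation} and \eqref{eq:f}. To bound $f_n(c)$, take $S$ standard normal and put $\Delta:=-\hat\mu_S+c(\hat\sigma_S-1)$. Then $f_n(c)=\ES(S+c+\Delta)$ and $\ES(S+c)=0$, so \eqref{eq:robust} yields
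\[
-\bE[Z_S\Delta]\le f_n(c)\le\bE|\Delta|/\alpha.
\]
By independence the left side equals $c(1-\bE[\hat\sigma_S])$, which is positive since $\bE[\hat\sigma_S^2]=1-1/n$. For the right side, use $\bE|\hat\mu_S|\le n^{-1/2}$ and $|\hat\sigma_S-1|\le|\hat\sigma_S^2-1|$, and note that $n\hat\sigma_S^2\sim\chi^2_{n-1}$ gives $\bE[(\hat\sigma_S^2-1)^2]=(2n-1)/n^2\le2/n$. Finally, the $d$ deviations from fairness add up to $-\sqrt{\Var^\theta(S)}\,f_n(c)\ne0$.
\end{proof}

\subsection{The non-parametric estimators}

Now assume only that, under every $\bP^\theta$, $X$ is integrable and $S$ has a continuous distribution. Put $k:=\lfloor n\alpha\rfloor+1$ and $I_j:=\1_{\{S^j\le S^{(k)}\}}$, where $S^{(k)}$ is the $k$th smallest of $S^1,\dots,S^n$. Ties have probability zero, so $\sum_jI_j=k$ a.s. The empirical estimators studied in \cite{BCPS20} are
\[
\check D^n:=-\frac1{n\alpha}\sum_{j=1}^nI_jX^j,\qquad
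\hat D^n:=-\frac1k\sum_{j=1}^nI_jX^j.
\]

\begin{proposition}[{\cite[Proposition~4.3]{BCPS20}}]\label{pr:D}
Both $\check D^n$ and $\hat D^n$ are asymptotically fair.
\end{proposition}

We first reduce the claim to convergence of the estimators in $L^1$. Consistency of empirical allocations is known \cite{GZ19,GSZ22}; the $L^1$ version that we need is proved below.

\begin{lemma}\label{lem:L1}
Let $a^\theta$ be the allocation \eqref{eq:a} under $\bP^\theta$. If $\hat A^n\to a^\theta$ in $L^1(\bP^\theta)$ for every $\theta$, then the estimators $\hat A^n$ are asymptotically fair.
\end{lemma}

\begin{proof}
Fix $\theta$ and an $\alpha$-quantile $q$ of $S$. Put $\Delta_n:=\sum_i(\hat A_i^n-a_i)$ and $Z_n:=Z_{S,\hat A^n}=Z_{S+\Delta_n}$. Applying \eqref{eq:NP} first to $Y=S$ and then to $Y=S+\Delta_n$, we find
\[
\bE\big[|Z_n-Z_S|\,|S-q|\big]=\bE[(Z_n-Z_S)S]\le\bE[(Z_S-Z_n)\Delta_n]\le\bE|\Delta_n|/\alpha\to0.
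\]
Since $S\ne q$ a.s., it follows that $Z_n\to Z_S$ in probability. By \eqref{eq:a},
\[
\bE[Z_n(X_i+\hat A_i^n)]=\bE[(Z_n-Z_S)X_i]+\bE[Z_n(\hat A_i^n-a_i)].
\]
The first term tends to zero by dominated convergence. The second is at most $\bE|\hat A_i^n-a_i|/\alpha$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:D}]
Fix $\theta$ and $q$ as above, and put $J_j:=\1_{\{S^j<q\}}$. The sum $N:=\sum_jJ_j$ is binomial with parameters $n$ and $\alpha$. One of the sets $\{j:I_j=1\}$ and $\{j:J_j=1\}$ contains the other, so $\sum_j|I_j-J_j|=|k-N|$. By exchangeability of the observations,
\[
\bP[I_1\ne J_1]=\frac{\bE|k-N|}{n}\le\frac{1+\sqrt n}{n}\to0.
\]
Using exchangeability again, and then integrability of $X_i^1$, we get
\[
\bE\Big|\check D_i^n+\frac1{n\alpha}\sum_{j=1}^nJ_jX_i^j\Big|\le\frac1\alpha\,\bE\big[|X_i^1|\1_{\{I_1\ne J_1\}}\big]\to0.
\]
By the law of large numbers, $-\frac1{n\alpha}\sum_jJ_jX_i^j\to a_i$ in $L^1$. Thus $\check D^n\to a$ in $L^1$, and the same holds for $\hat D^n=(n\alpha/k)\check D^n$. Lemma~\ref{lem:L1} applies to both.
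\end{proof}

\end{document}
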